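# On Feature Learning in Two-Layer Kolmogorov–Arnold Networks with First-Layer Training: A Color Refinement Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for Kolmogorov–Arnold Networks (KANs) rely on the tangent kernel regime, in which the inner functions barely move. We determine what first-layer training learns when they do move. The targets are $F(h_1(x_1),\dots,h_d(x_d))$, with $F$ continuous and uniform inputs in a fixed dimension. The inner functions $h_k$ have prescribed value distributions. They may be arbitrarily irregular, provided that a grid of size $g$ resolves them.

We consider a two-layer KAN with frozen random outer splines, hidden biases and distinct input gains, trained by gradient descent with one drop in the step size. With $O(g)$ samples, it learns to any fixed accuracy the projection of $F$ defined by Weisfeiler–Leman color refinement. The width and the number of steps are large constants that do not depend on the grid, the sample size or the inner functions. Conversely, for piecewise constant inner bases and binary labels, $O(g)$ samples and $o(\log g)$ steps of polynomial size cannot improve on this projection at any width up to $g^{1/4}$. This gives an exact criterion for learning with constant width, constantly many steps and linearly many samples. When $F$ has a $d$-way interaction, kernel methods need $\Omega(g^d)$ samples, and shallow MLPs with polynomially bounded units need width $g^{d-1-o(1)}$.

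## 1 Introduction

Kolmogorov's theorem writes every continuous function on a cube in terms of sums and univariate functions (Kolmogorov, 1957). Its use in learning was long doubted, because the inner functions are highly irregular (Girosi & Poggio, 1989). KANs represent each univariate function by a spline and fit the coefficients by gradient descent (Liu et al., 2025). A fine grid can represent an irregular inner function. The harder question is whether training finds it.

Existing optimization theory does not address this question. Gao & Tan (2025) prove linear convergence for wide two-layer KANs with a positive definite tangent kernel. Eshtehardian, Yassaee & Khalaj (2026) freeze the outer functions at random and train only the first layer. They state a width bound quadratic in the sample size, relate the convergence speed to the labels, and argue that KANs are more parameter-efficient than MLPs. Their experiments also show that the first layer trains much better than the second. Wang et al. (2026) obtain polylogarithmic width for classification under a tangent kernel margin. All of these analyses keep the network close to its linearization, and we show that a linearized KAN needs of order $g^d$ samples to learn inner functions of resolution $g$.

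For ordinary networks, Abbe, Boix-Adserà & Misiakiewicz (2022) went beyond the kernel regime. Their merged-staircase property is necessary and generically sufficient for learning sparse Boolean functions from linearly many samples. Learning on a grid is also a form of tensor completion. There, about $g^{d/2}$ samples are conjectured to be necessary for efficient algorithms in general (Barak & Moitra, 2016). Yu & Xi (2022) reach $g^{1+\kappa}$ samples, for any $\kappa>0$, with a nearest-neighbor method for low-rank tensors with weak side information.

We give an exact criterion for first-layer training of KANs, with no assumption on rank or on a kernel eigenvalue. Throughout, the inputs are uniform, and we fix the dimension, the link $F$ and the value distributions of the inner functions. We prove the following.

- With a two-level step size and $O(g)$ samples, gradient descent reaches test error within $\varepsilon$ of a number $\mathcal E(F)$ defined by color refinement. The width and the number of steps do not depend on $g$, on the sample size or on the inner functions (Theorem 4.1).
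- For piecewise constant inner bases, binary labels and $O(g)$ samples, beating $\mathcal E(F)$ takes $\Omega(\log g)$ steps. This holds at every width up to $g^{1/4}$ and for all polynomially bounded step sizes (Theorem 4.6).
- The error $\mathcal E(F)$ vanishes for all strictly increasing links and for generic continuous links (Proposition 3.1).
- If $F$ has a $d$-way interaction, kernel methods and second-layer training need $\Omega(g^d)$ samples. One-hidden-layer MLPs with polynomially bounded units need width $g^{d-1-o(1)}$ (Proposition 6.1).

The constants in Theorem 4.1 depend on the link, the value distributions and the accuracy. Our proof makes them very large and does not give them explicitly.

## 2 Preliminaries and Setup

### 2.1 Kolmogorov–Arnold Targets

Fix $d\ge2$ and compact metric spaces $U_1,\dots,U_d$ with Borel probability measures $\nu_k$. Put $U=\prod_kU_k$ and $\nu=\bigotimes_k\nu_k$. Fix a continuous *link* $F:U\to[-1,1]$. The target is
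$$f^*(x)=F(h(x)),\qquad h(x)=(h_1(x_1),\dots,h_d(x_d)),\qquad x\in[0,1]^d,$$
where the inner functions $h_k:[0,1]\to U_k$ are measurable and unknown.

Up to scaling, every KAN with continuous edges has this form, whatever its depth. The vector $h_k$ collects the edges that leave input $k$, and $F$ is the rest of the network.

### 2.2 The Two-Layer KAN Architecture

The trained network is
$$f(x)=\frac1{\sqrt m}\sum_{p=1}^m\psi_p\big(b_p+a_p(x)\big),\qquad a_p(x)=\sum_{k=1}^d\sqrt{\kappa_k}\sum_{j=1}^g\alpha_{pjk}B_j(x_k),\qquad \psi_p(z)=\sum_{l\in\mathbb Z}\beta_{pl}\,\phi(z-l).$$
Here $B_1,\dots,B_g$ is the inner basis, the $\kappa_k$ are fixed gains, and $\phi$ is a B-spline.

Let $K(s,s')=g\sum_jB_j(s)B_j(s')$. We call $h$ *$\rho$-resolved* if, for each $k$, the law of $h_k(x_k)$ is within $\rho$ of $\nu_k$ in the Wasserstein distance $W_1$, and
$$\iint K(s,s')\operatorname{dist}\big(h_k(s),h_k(s')\big)\,ds\,ds'\le\rho. \tag{1}$$
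Condition (1) says that $h_k$ varies little, on average, within the support of one basis function. It imposes no regularity at larger scales.

### 2.3 Training Setup and Problem Formulation

1. **Initialization.** The $\alpha_{pjk}$ and $b_p$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma=0$ is allowed. The $\beta_{pl}$ are independent and uniform on $[-1,1]$.
2. **Training.** The $\beta_{pl}$ stay frozen. We update $(\alpha,b)$ by full-batch gradient descent, with step sizes $\eta_t$, on $\mathcal L(f)=\frac12\hat{\mathbb E}(y-f(x))^2$. Here $\hat{\mathbb E}$ is the average over the $n$ samples.

We write $f_t$ for the network after $t$ steps, and $\mathcal R(f)=\int(f-f^*)^2dx$ for the test error.

The scaling, the small initialization and the frozen outer layer are those of Eshtehardian et al. (2026). We add biases and gains, use spline bases, draw $\beta_{pl}$ from an interval instead of $\{\pm1\}$, and lower the step size once.

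## 3 The Color Refinement of a Target

For $V\in C(U)$, let $P_kV\in C(U_k)$ be the integral of $V$ over all variables except $u_k$. On $U$, the norm $\|\cdot\|$ is that of $L^2(\nu)$.

Let $\mathcal A_k\subseteq C(U_k)$, for $k=1,\dots,d$, be the smallest closed subalgebras that contain the constants and satisfy
$$P_k\Big[F\prod_{j\ne k}w_j\Big]\in\mathcal A_k\qquad\text{whenever } w_j\in\mathcal A_j\text{ for all } j\neq k. \tag{2}$$
They can be built in rounds. First color each $u_k$ by its main effect $P_kF(u_k)$. Then split two points of the same color if their slices of $F$ have different integrals against some function of the colors of the other variables, and repeat.

When $d=2$ and $F$ is the adjacency matrix of a bipartite graph, this is color refinement, the one-dimensional Weisfeiler–Leman procedure. Grebík & Rocha (2022) develop its analogue for graphons.

Let $\mathcal A\subseteq C(U)$ be the closed algebra generated by the $\mathcal A_k$. Let $\Pi$ be the orthogonal projection onto its closure in $L^2(\nu)$, which is the conditional expectation given the final colors. Define
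$$\mathcal E(F)=\|F-\Pi F\|^2 .$$

**Proposition 3.1** (Targets Determined by Their Colors). *We have $\mathcal E(F)=0$ in each of the following cases:*

1. *$U_k\subset\mathbb R$ and $F$ is strictly increasing in each variable;*
2. *$U$ is finite and $F$ lies outside a set of Lebesgue measure zero;*
3. *$U$ and $\nu$ are arbitrary and $F$ lies in a certain dense $G_\delta$ subset of $C(U)$.*

The proof is in Appendix A.

## 4 Theoretical Analysis

We first show that training attains the error $\mathcal E(F)$, and then that a short run cannot do better.

**Assumptions.**

1. **Inner basis.** We have $B_j\ge0$, $\sum_jB_j=1$ and $\int_0^1B_j=1/g$. Indicators of equal cells qualify, as do periodic uniform B-splines. The gains $\kappa_k\in(0,1]$ are pairwise distinct.
2. **Outer basis.** The function $\phi$ is the centered cardinal B-spline of a fixed degree $q\ge d+1$.
3. **Data.** The samples are i.i.d., with $x$ uniform on $[0,1]^d$, $|y|\le1$ and $\mathbb E[y\mid x]=f^*(x)$.

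An *instance* specifies $g$, the inner basis, $h$, the label distribution, $n$ and $\sigma$. For $\rho\in(0,1)$, it is *$\rho$-admissible* if
$$g\ge1/\rho,\qquad n\ge g/\rho,\qquad\sigma\le\rho,\qquad h\text{ is $\rho$-resolved}.$$
All constants may depend on $d$, $q$, the gains, $U$, $\nu$ and $F$.

### 4.1 Convergence at Constant Width

**Theorem 4.1** (Convergence to the Color Projection). *For all $\varepsilon,\delta\in(0,1)$ there are $\gamma\in(0,1)$ and integers $L<T$ and $m_0$ with the following property. For every $m\ge m_0$ there is $\rho>0$ such that, on every $\rho$-admissible instance, gradient descent with*
$$\eta_t=\gamma g\sqrt m\quad(t<L),\qquad\eta_t=\frac1{12(d+1)}\quad(L\le t<T)$$
*satisfies, with probability at least $1-\delta$,*
$$|\mathcal R(f_T)-\mathcal E(F)|\le\varepsilon,\qquad|2\mathcal L(f_T)-2\mathcal L(f^*)-\mathcal E(F)|\le\varepsilon .$$

**Proof Sketch.** Put $\gamma_t=\eta_t/(g\sqrt m)$ and $\chi_{p,t}=\psi_p(b_p(t)+\cdot)$. Define
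$$SV=\sum_k\kappa_kP_kV,\qquad(\hat Sv)(x')=\sum_k\kappa_k\,g\sum_j\hat{\mathbb E}[vB_j(x_k)]\,B_j(x_k').$$
Gradient descent is exactly the recursion
$$\begin{aligned}f_t&=m^{-1/2}\textstyle\sum_p\chi_{p,t}(a_p(t)),\\ a_p(t+1)&=a_p(t)+\gamma_t\hat S\big[(y-f_t)\chi_{p,t}'(a_p(t))\big],\\ b_p(t+1)&=b_p(t)+\gamma_tg\,\hat{\mathbb E}\big[(y-f_t)\chi_{p,t}'(a_p(t))\big].\end{aligned}\tag{3}$$
We compare it with a recursion in $C(U)$ that uses the same $\chi_{p,t}$ and starts from $\bar a_p(0)=0$:
$$\bar f_t=m^{-1/2}\sum_p\chi_{p,t}(\bar a_p(t)),\qquad\bar a_p(t+1)=\bar a_p(t)+\gamma_tS\big[(F-\bar f_t)\chi'_{p,t}(\bar a_p(t))\big].\tag{4}$$

Because of the factor $g$ in (3), each large step moves every bias to an unvisited part of its frozen spline. The $\chi_{p,t}$ therefore act as fresh random controls in (4). We show that suitable controls steer a unit close to any additive function of the colors, and that a fixed fraction of the units receive such controls. The small steps then solve a nearly convex problem over these learned features. The four lemmas below make this precise, and Appendix B contains the proofs.

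Let $\mathcal X$ be the set of functions $\chi\in C^1(\mathbb R)$ with $|\chi|\le1$, $|\chi'|\le2$ and $\operatorname{Lip}(\chi')\le4$. It contains every translate of every $\psi_p$.

**Lemma 4.2** (Latent Dynamics). *Fix $m$ and $T$. For all $\chi_{p,t}\in\mathcal X$ and $\gamma_t\in[0,1]$, we have $\bar a_p(t)\in\mathcal A_1+\dots+\mathcal A_d$ and $\bar f_t\in\mathcal A$. Consider*
$$\|a_p(t)-\bar a_p(t)\circ h\|_{L^1},\qquad\big|\mathcal R(f_t)-\|\bar f_t-F\|^2\big|,\qquad\big|2\mathcal L(f_t)-2\mathcal L(f^*)-\|\bar f_t-F\|^2\big|.$$
*Their suprema over all these choices and all $t\le T$ tend to zero in probability as $\rho\to0$, uniformly over $\rho$-admissible instances.*

The *resampled run* is (3)–(4) with $\chi_{p,t}(z)=\sum_l\xi_{ptl}\,\phi(z+\theta_{p,t}-l)$. Here $\theta_{p,t}$ is the fractional part of $b_p(t)$, and the $\xi_{ptl}$ are independent and uniform on $[-1,1]$. This run is used only in the proof.

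**Lemma 4.3** (Fresh Outer Coefficients). *Fix $m\ge2$, $L$ and $\gamma_t=\gamma\in(0,1)$. Let $D=\lceil\log^2g\rceil$. The true and resampled runs can be coupled so that the following holds with probability tending to one as $\rho\to0$. For all $t\le L$, they have the same $a_p(t)$, $b_p(t)$ and $\bar a_p(t)$, their functions $\chi_{p,t}$ agree on $[-D,D]$, and $\|\bar a_p(t)\|_\infty<D$.*

A *program* is a solution on a finite time interval of
$$\dot a=S[G\,\zeta(a)],\qquad a(0)=0,\tag{5}$$
where $G\in\{1,F\}$ and the polynomial $\zeta$, of degree at most $d$, are piecewise constant in time. Let $\mathcal Z$ be the set of such polynomials with coefficients in $[-\tau,\tau]$, where $\tau>0$ is a constant fixed in Appendix B. A program is *tame* if $\|a\|_\infty\le1$ and $\zeta\in\mathcal Z$ throughout.

**Lemma 4.4** (Reachable Features). *The closed linear span of the $d$-th powers of endpoints of tame programs contains $\mathcal A$. Some tame program ends at a nonzero constant.*

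**Lemma 4.5** (Feature Coverage). *Let $w_0,\dots,w_I$ be endpoints of tame programs, and let $\varepsilon',\delta\in(0,1)$. There are $\gamma,\pi\in(0,1)$ and $L$ such that, for all large $m$ and uniformly over instances, the resampled run with $\gamma_t=\gamma$ has both properties below with probability at least $1-\delta/2$.*

1. *There is a number $c$ with $|c|\le4/\delta$ and $\|\bar f_L-c\|\le\varepsilon'$.*
2. *For each $i$, at least $\pi m$ units satisfy $\|\chi_{p,L}'(\bar a_p(L))-\tau w_i^d\|\le\varepsilon'$.*

### 4.2 A Matching Label-Dependent Lower Bound

In the *random teacher* model, the $B_j$ are the indicators of $g$ equal cells. Each $h_k$ is constant on each cell, with values drawn independently from $\nu_k$. For any fixed $\rho$, this $h$ is $\rho$-resolved with probability tending to one as $g\to\infty$.

**Theorem 4.6** (Lower Bound for Short Runs). *Consider the random teacher with labels in $\{\pm1\}$, and fix $A>0$. Allow any frozen $\psi_p\in\mathcal X$ and any initialization, chosen independently of $h$ and the data. Suppose that*
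$$n\ge g,\qquad m\le g^{1/4},\qquad(dn/g)^T\le g^{1/10},$$
*and that the step sizes are deterministic numbers in $[0,g^A]$. Then, as $g\to\infty$,*
$$\mathbb E\,\mathcal R(f_T)\ge\mathcal E(F)-o(1).$$
*The bound also holds after clipping $f_T$ to $[-1,1]$.*

**Proof Sketch.** Regard the cells as vertices and the samples as hyperedges. Given the biases, a prediction depends only on the labels in a tree-like neighborhood of the test point. By (2), the likelihood of those labels lies in $\mathcal A$, so they do not help to predict $F-\Pi F$. The biases depend on all the data, but there are too few of them to change this conclusion. Appendix C gives the details.

Call $F$ *learnable with constant resources* if the following holds. For all $\varepsilon,\delta$, there are $m$, $T$, $\rho$ and deterministic step sizes, polynomially bounded in $g$, such that $\mathcal R(f_T)\le\varepsilon$ with probability at least $1-\delta$ on every $\rho$-admissible instance.

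**Corollary 4.7** (Exact Criterion). *The link $F$ is learnable with constant resources if and only if $\mathcal E(F)=0$.*

*Proof.* Sufficiency is Theorem 4.1. For necessity, use the random teacher with binary labels and $n=\lceil g/\rho\rceil$. The clipped predictor has expected error at most $\varepsilon+4\delta+o(1)$. Theorem 4.6 then gives $\mathcal E(F)\le\varepsilon+4\delta$. ∎

**Remark 1** (What the Edges Show). *Integrating out the other inputs in Lemma 4.2 shows that, as $\rho\to0$, each trained edge leaving input $k$ is close in $L^1$ to some $w\circ h_k$ with $w\in\mathcal A_k$. Thus an edge displays a function of the color of the true inner function. It need not display $h_k$ itself.*

## 5 Examples

### 5.1 High-Frequency Inner Functions

**Setup.** Let $F(u)=\exp(\sum_ku_k)$, with $\nu_k$ uniform on $[-1,0]$. Let $h_k(s)=(\omega s\bmod1)-1$ for a positive integer $\omega$, and use the cell basis.

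**Results.** The left side of (1) is $O(\omega/g)$, and $\mathcal E(F)=0$ by Proposition 3.1. At fixed accuracy, a grid and a sample of size $O(\omega)$ suffice. Neither the width nor the number of steps grows with the frequency.

### 5.2 Effect of the Label Structure

**Setup.** Let $U_k=\{\pm1\}$, with $\nu_k$ of full support. Each $\mathcal A_k$ then consists either of the constants or of all functions.

**Results.** Take $F=\prod_ku_k$. If every $\nu_k$ has nonzero mean, one round of refinement identifies all variables. If exactly one has mean zero, two rounds are needed. If at least two have mean zero, all main effects vanish and $\mathcal E(F)=1$.

Now take any $F$ and uniform $\nu$. For $k\notin J$, the Fourier expansion gives
$$P_k\Big[F\prod_{j\in J}u_j\Big]=\hat F(J)+\hat F(J\cup\{k\})\,u_k .$$
So $\mathcal E(F)=0$ exactly when the monomials of $F$ can be ordered so that each brings at most one new variable. In this special case the criterion is the merged-staircase property of Abbe et al. (2022), arising in a different learning problem and with no exceptional set.

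## 6 Comparison and Discussion

### 6.1 Width and Sample Comparison

Let $E_k$ integrate out $u_k$. The $d$-way interaction of $F$ is $F^{\rm top}=\prod_k(I-E_k)F$, and we put $\mathcal I(F)=\|F^{\rm top}\|^2$. The link of Section 5.1 has $\mathcal E(F)=0$ and $\mathcal I(F)>0$.

**Proposition 6.1** (Separations). *The following bounds hold for the random teacher.*

1. *If $f$ lies in a subspace of dimension at most $M$ that is independent of $h$, then $\mathbb E\mathcal R(f)\ge\mathcal I(F)\big((1-1/g)^d-M/g^d\big)$.*
2. *Fix $A>0$ and $c\in(0,1)$. Let $\mathcal N$ consist of all sums of at most $g^{d-1-c}$ ridge functions $\sigma_p(w_p\cdot x)$, with arbitrary measurable $\sigma_p$, each bounded by $g^A$ on the cube. Then $\mathbb E\inf_{f\in\mathcal N}\mathcal R(f)\ge\mathcal I(F)-o(1)$ as $g\to\infty$.*
3. *Every estimator satisfies $\mathbb E\mathcal R(f)\ge\mathcal I(F)(1-1/g)^n$.*

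The proof is in Appendix D. With $M=n+1$, part 1 covers regression with any fixed kernel, including the KAN tangent kernel. It also covers gradient descent on the second layer alone.

*Table 1: Resources for a small fixed error on the random teacher, when $\mathcal E(F)=0<\mathcal I(F)$.*

| Method | Width | Samples |
|---|---|---|
| Fixed kernel, or second-layer training | any | $\Omega(g^d)$ |
| One-hidden-layer MLP, polynomially bounded units | at least $g^{d-1-o(1)}$ | any |
| Any estimator | any | $\Omega(g)$ |
| KAN, first-layer training (Theorem 4.1) | $O(1)$ | $O(g)$ |

The sample size in Theorem 4.1 therefore has the optimal order in $g$. The KAN trains $O(g)$ parameters, so for $d\ge3$ it is also polynomially smaller than every such MLP. This proves a version of the parameter advantage proposed by Eshtehardian et al. (2026), whose comparison was between upper bounds.

### 6.2 Comparison with Earlier Convergence Guarantees

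Eshtehardian et al. (2026) and Gao & Tan (2025) drive the training error to zero for arbitrary labels. Their widths grow with the inverse of the least kernel eigenvalue. Wang et al. (2026) bound the logistic training and test loss, with a width that grows with the inverse kernel margin. Theorem 4.1 instead gives fixed accuracy in training and test error for structured targets, with a width that involves neither quantity. It does not give exact interpolation.

**Remark 2** (Related Techniques). *Large early steps followed by a convex phase appear in Ba et al. (2022) and Damian et al. (2022). Those works train the output layer in the second phase, and the latter also resamples the biases. Here the same parameters are trained throughout, and the frozen splines supply the fresh randomness. Chen et al. (2022) observed that gradient descent on embeddings is a form of message passing. Lemma 4.2 plays the role of the dimension-free dynamics of Abbe et al. (2022). Lemma 4.4 uses the saturation method of control theory (Jurdjevic & Kupka, 1985). The tree argument for Theorem 4.6 is in the spirit of lower bounds for local clustering (Kanade et al., 2016).*

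## 7 Conclusion

For the two-layer KAN studied here, color refinement determines which targets first-layer training learns with constant width, constantly many steps and $O(g)$ samples. Irregular inner functions call for a finer grid and proportionally more data, but not for more units or more steps.

Our proof relies on rare sequences of outer coefficients, so it gives no practical bound on the width. Finding such a bound is open. So are the cases of a single small step size and of dependent inputs, and the question of what becomes learnable after $\log g$ or more steps.

## A Proof of Proposition 3.1

In case 1, each $P_kF$ is strictly increasing. In case 2, each $P_kF$ is injective unless $F$ lies on one of finitely many hyperplanes. In both cases the Stone–Weierstrass theorem gives $\mathcal A=C(U)$.

For case 3, let $\mathcal E_1(F)=\inf_Q\|F-Q(P_1F,\dots,P_dF)\|^2$, where $Q$ ranges over polynomials. Then $\mathcal E\le\mathcal E_1$. Since $\mathcal E_1$ is an infimum of continuous functions, each set $\{\mathcal E_1<\epsilon\}$ is open. By Baire's theorem, it suffices to show that these sets are dense.

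Given $F$, choose finitely many disjoint compact subsets of each $U_k$, with small diameters and total measure close to one. By Tietze's theorem there is a uniformly small $v_k\in C(U_k)$ such that $P_kF+v_k$ is constant on each subset, with distinct values. Put $F'=F+\sum_kv_k$.

The function $P_kF'$ differs from $P_kF+v_k$ by a constant, so the main effects of $F'$ distinguish the products of the chosen subsets. On each such product, $F'$ has small oscillation. Choose a continuous $Q$, bounded by $\|F'\|_\infty$, that matches one value of $F'$ on each product. Approximating $Q$ by polynomials shows that $\mathcal E_1(F')$ is as small as we wish. ∎

## B Proof of Theorem 4.1

We use standard properties of B-splines (de Boor, 2001). The function $\phi$ is nonnegative, $C^2$ and supported on $|z|\le(q+1)/2$. It satisfies
$$\sum_l\phi(z-l)=1,\quad\sum_ll\,\phi(z-l)=z,\quad\sum_l|\phi'(z-l)|\le2,\quad\sum_l|\phi''(z-l)|\le4.\tag{6}$$
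Every polynomial of degree at most $q$ is a combination of the shifts of $\phi$, with coefficients that depend linearly on the polynomial.

Apply this to antiderivatives, using $q\ge d+1$. We can then fix $\tau>0$ so that, for all $\zeta\in\mathcal Z$ and $\theta\in[0,1)$, there are $\omega_l\in[-1,1]$ with
$$\sum_{|l|\le q+1}\omega_l\,\phi'(z+\theta-l)=\zeta(z)\qquad(|z|\le1).\tag{7}$$
Shifts with $|l|>q+1$ vanish on this interval.

### B.1 Proof of Lemma 4.2 (Latent Dynamics)

The algebra $\mathcal A$ is closed under composition with continuous functions. By (2), $P_kV$ and $P_k[FV]$ lie in $\mathcal A_k$ for every $V\in\mathcal A$. The membership claims follow by induction.

Write $\|v\|_*=\int|v|\,dx+\hat{\mathbb E}|v|$. Below, $o_P(1)$ refers to the limit $\rho\to0$.

**Step 1: Stability of $\hat S$.** The loads $\ell_{jk}=g\hat{\mathbb E}B_j(x_k)$ have mean $1$ and variance at most $g/n\le\rho$. For any coefficients $c_j$,
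$$\Big\|\sum_jc_jB_j(x_k)\Big\|_*\le\frac1g\sum_j(1+\ell_{jk})|c_j|.\tag{8}$$
Take $c_j=g\hat{\mathbb E}[vB_j(x_k)]$. Then $g^{-1}\sum_j|c_j|\le\hat{\mathbb E}|v|$ and $|c_j|\le\ell_{jk}\|v\|_\infty$. Since $1+\ell\le2+|\ell-1|$, we obtain, for all $v$ simultaneously,
$$\|\hat Sv\|_*\le2d\,\hat{\mathbb E}|v|+\epsilon_*\|v\|_\infty,\qquad\epsilon_*=\frac1g\sum_{j,k}|\ell_{jk}-1|\,\ell_{jk}.\tag{9}$$
By Cauchy–Schwarz, $\mathbb E\epsilon_*\le d\sqrt{2\rho}$.

**Step 2: Consistency of $\hat S$.** Fix $V,V'\in C(U)$ and let $v=yV(h(x))-V'(h(x))$. We claim that
$$\|\hat Sv-S[FV-V']\circ h\|_*=o_P(1).\tag{10}$$
Each $c_j$ has variance $O(\rho)$. By (8) and Cauchy–Schwarz, replacing every $c_j$ by its mean costs $O(\sqrt\rho)$ in expectation. Next,
$$\sum_j(\mathbb Ec_j)B_j(s)=\int K(s,s')\,\tilde Q(h_k(s'))\,ds',$$
where $\tilde Q$ is $Q=P_k[FV-V']$ computed with the laws of the $h_j$ in place of the $\nu_j$. Uniform continuity and the $W_1$ bound give $\|\tilde Q-Q\|_\infty\to0$.

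We have $\int K(s,s')\,ds'=1$. For every $\epsilon>0$ we also have $|Q(u)-Q(u')|\le\epsilon+C_\epsilon\operatorname{dist}(u,u')$. By (1), the displayed function therefore differs from $Q\circ h_k$ by $o(1)$ in $L^1$. This difference is deterministic, so its empirical $L^1$ norm has expectation $o(1)$ as well. This proves (10).

By (9) and a finite net, (10) is uniform over $V,V'$ in any compact subset of $C(U)$.

**Step 3: Induction.** The set $\mathcal X$ is compact under locally uniform convergence of $\chi$ and $\chi'$. The recursion (4) is continuous in the $\chi_{p,t}$ and $\gamma_t$. Hence the functions $\bar f_t$, $V=\chi'_{p,t}(\bar a_p(t))$ and $V'=\bar f_tV$ all range over one compact set.

Let $\Delta_t$ be the supremum of $\|a_p(t)-\bar a_p(t)\circ h\|_*$ over $p$ and all choices. Then $\mathbb E\Delta_0\le2dm\sigma$. The functions $(y-f_t)\chi_{p,t}'(a_p(t))$ and $yV\circ h-V'\circ h$ differ by at most $8\sqrt m$ uniformly, and by at most $C_m\Delta_t$ in empirical $L^1$. So (9) and (10) give
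$$\Delta_{t+1}\le C_m'\Delta_t+o_P(1),$$
and $\Delta_t=o_P(1)$ for all $t\le T$.

Since $|f_t|,|\bar f_t|\le\sqrt m$, we may replace $f_t$ by $\bar f_t\circ h$ in $\mathcal R$ and in $\mathcal L$, at a cost of $o_P(1)$. Finally,
$$2\mathcal L(\bar f\circ h)-2\mathcal L(f^*)=\hat{\mathbb E}(\bar f\circ h-f^*)^2+2\hat{\mathbb E}\big[(\bar f\circ h-f^*)(f^*-y)\big].$$
For fixed $\bar f$, this has variance $O(1/n)$ and mean $\mathcal R(\bar f\circ h)=\|\bar f-F\|^2+o(1)$. Another finite net completes the proof. ∎

### B.2 Proof of Lemma 4.3 (Fresh Outer Coefficients)

**Step 1: Each step reads a short window.** Each load is a sum of independent $[0,1]$-valued variables with total mean one, so $\mathbb Ee^{\ell_{jk}}\le e^{e-1}$. With probability $1-o(1)$, all loads are therefore at most $2\log g$, and all $|\alpha_{pjk}(0)|$ are at most $\log g$. Condition on such data and such an initialization.

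In both runs, for $t\le L$ and large $g$,
$$\|a_p(t)\|_\infty\le d(1+8L\sqrt m)\log g<D,\qquad\|\bar a_p(t)\|_\infty\le4dL\sqrt m<D.$$
On $[-D,D]$, the true $\chi_{p,t}$ involves only the coefficients $\beta_{p,\lfloor b_p(t)\rfloor+l}$ with $|l|\le2D$.

Reveal these windows in order of time. A window that is disjoint from the earlier windows of its unit contains independent uniform variables, independent of the past. We can therefore couple the two runs until the first *collision*, meaning that $|b_p(t)-b_p(s)|\le5D$ for some $p$ and some $s<t$. It remains to bound the probability of a collision in the resampled run.

**Step 2: Collisions are unlikely.** Condition on the past at time $t$, and fix $p'\ne p$. Put
$$M_{ll'}=\hat{\mathbb E}\big[\phi'(a_p(t)+\theta_{p,t}-l)\,\phi(a_{p'}(t)+\theta_{p',t}-l')\big].$$
By (6), $\sum_{l,l'}l\,M_{ll'}=1$. Only indices $|l|,|l'|\le2D$ contribute, so some pair satisfies $|M_{ll'}|\ge1/(50D^3)$.

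The new bias $b_p(t+1)$ is an affine function of $\xi_{p'tl'}$. Its slope is $-\gamma gJ$, where $J=m^{-1/2}\sum_iM_{il'}\xi_{pti}$. Integrating over $\xi_{ptl}$ gives
$$\mathbb P(|J|\le g^{-1/2})\le50D^3\sqrt{m/g}.$$
When $|J|>g^{-1/2}$, the density of $b_p(t+1)$ given all the other variables is at most $1/(2\gamma\sqrt g)$. A collision then has probability at most $5LD/(\gamma\sqrt g)$.

Summing over $p$ and $t$ bounds the total probability by $O(D^3/\sqrt g)=o(1)$. ∎

### B.3 Proof of Lemma 4.4 (Reachable Features)

For $a\in C(U)$, let $\mathrm{Reach}(a)$ be the uniform closure of the set of endpoints of (5) started at $a$. The vector fields are Lipschitz on bounded sets, so solutions depend continuously on their initial values. Hence $a'\in\mathrm{Reach}(a)$ implies $\mathrm{Reach}(a')\subseteq\mathrm{Reach}(a)$.

Let $\mathcal T$ be the set of additive functions $w\in C(U_1)+\dots+C(U_d)$ such that $a+sw\in\mathrm{Reach}(a)$ for all $a\in C(U)$ and $s\in\mathbb R$. It is a closed linear space.

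**Step 1: Saturation.** We claim that
$$S[Gw^j]\in\mathcal T\qquad\text{for }w\in\mathcal T,\ G\in\{1,F\},\ 0\le j\le d.\tag{11}$$
Move from $a$ to $a+\lambda w$. Run the control $\zeta(z)=s(z/\lambda)^j$ for unit time, and then subtract $\lambda w$. The net displacement is $v(1)$, where
$$\dot v=sS\big[G\,(w+(a+v)/\lambda)^j\big],\qquad v(0)=0.$$
As $\lambda\to\infty$, the right side tends to $sS[Gw^j]$, uniformly for bounded $v$. So the solution exists on $[0,1]$ for large $\lambda$, and $v(1)\to sS[Gw^j]$. This proves (11).

**Step 2: Separating the inputs.** Taking $G=1$ and $j=0$ shows that $\mathcal T$ contains the constants. Let $w=\sum_kw_k\in\mathcal T$, with each $w_k\in C(U_k)$ of mean zero. By (11),
$$S^iw=\sum_k\kappa_k^iw_k\in\mathcal T\qquad\text{for all }i\ge0.$$
The gains are distinct, so the Vandermonde matrix is invertible and each $w_k$ lies in $\mathcal T$. Thus $\mathcal T=\sum_k\mathcal T_k$, where $\mathcal T_k=\mathcal T\cap C(U_k)$.

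**Step 3: Closure under refinement.** For $w\in\mathcal T_k$, the function $S[w^2]$ equals $\kappa_kw^2$ plus a constant. So $\mathcal T_k$ is a closed algebra.

Polarizing (11) with $j=d-1$ gives $S[F\prod_{i\ne k}w_i]\in\mathcal T$ for $w_i\in\mathcal T_i$. Taking the $k$-th component shows that the $\mathcal T_k$ satisfy (2). Therefore $\mathcal A_k\subseteq\mathcal T_k$, and every element of $\sum_k\mathcal A_k$ is a limit of endpoints of programs.

**Step 4: Tame programs.** By polarization, a product $w_1\cdots w_d$ with $w_k\in\mathcal A_k$ is a linear combination of $d$-th powers of elements of $\sum_k\mathcal A_k$. These products span a dense subspace of $\mathcal A$.

If $a$ solves (5), then $\lambda a$ solves it with control $\lambda\zeta(\cdot/\lambda)$. Slowing down time multiplies the control by a small constant. So every endpoint has a positive multiple that is the endpoint of a tame program. The choice $G=1$, $\zeta=\tau$ for a short time gives a nonzero constant. ∎

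### B.4 Proof of Lemma 4.5 (Feature Coverage)

Pad the programs with zero controls so that they have a common duration $H$. For a large integer $N$, put $\gamma=H/N$ and $L=2\lceil2N/\pi_0\rceil$, where $\pi_0$ is defined in Step 2. Then $\gamma L=O(1)$. Assume $m\ge L$. The implied constants below do not depend on $N$, $m$ or the instance.

Let $\mathcal F_t$ be generated by the data, the initialization and the $\xi_{psl}$ with $s<t$. Given $\mathcal F_t$, the functions $\chi_{p,t}$ are independent and have mean zero. Put
$$c_t=m^{-1/2}\sum_p\chi_{p,t}(0),\qquad e_t=\bar f_t-c_t.$$

**Step 1: The output is nearly constant.** The conditional expectations of $c_t^2$ and $\|\bar f_t\|^2$ are at most $1$, and
$$\mathbb E[\|e_t\|^2\mid\mathcal F_t]\le\frac4m\sum_p\|\bar a_p(t)\|^2 .$$
The operator $S$ has norm at most $d$ on $L^2(\nu)$. So the increment of $\bar a_p$ has conditional second moment at most $8d^2\gamma^2$. Only the unit's own term in $\bar f_t$ contributes to the conditional mean of this increment, which therefore has norm at most $2d\gamma/\sqrt m$.

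By orthogonality of martingale increments, for $t\le L$,
$$\mathbb E\|\bar a_p(t)\|^2\le16d^2\gamma^2L+8d^2\gamma^2L^2/m=O(\gamma),\qquad\text{and so}\qquad\mathbb E\|e_t\|^2=O(\gamma).\tag{12}$$

**Step 2: Good pairs of steps.** Given $\mathcal F_t$, the variable $c_t$ is a sum of independent centered terms bounded by $m^{-1/2}$. Its variance lies in $[\frac1{3(q+1)},\frac13]$.

For even $t<L$, call the pair $(t,t+1)$ *good* if $c_t\in[1,2]$ and $c_{t+1}\in[-2,-1]$. By the Berry–Esseen theorem, there is $\pi_0=\pi_0(q)>0$ such that, for large $m$, each pair is good with conditional probability at least $\pi_0$. With probability tending to one as $N\to\infty$, there are thus at least $N$ good pairs. We work on this event.

**Step 3: Discretizing a program.** Fix one of the programs, and write $a^\circ$ for it and $w$ for its endpoint. Number the first $N$ good pairs $j=0,\dots,N-1$. For pair $j$, at times $(t,t+1)$, let $(G,\zeta)$ be the control at time $j\gamma$. Choose $\lambda,\lambda'\in[-1,1]$ with
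$$\lambda(F-c_t)+\lambda'(F-c_{t+1})=G.$$
For $G=F$, take $(\lambda,\lambda')=(-c_{t+1},c_t)/(c_t-c_{t+1})$. For $G=1$, take $(\lambda,\lambda')=(-1,1)/(c_t-c_{t+1})$.

Set $\zeta_t=\lambda\zeta$ and $\zeta_{t+1}=\lambda'\zeta$. At all other times $t<L$ set $\zeta_t=0$, and set $\zeta_L(z)=\tau z^d$. All these polynomials lie in $\mathcal Z$.

Let $r_t=a^\circ(\gamma j_t)$, where $j_t$ counts the numbered pairs completed before time $t$. Then $\|r_t\|_\infty\le1$ and $r_L=w$. The velocity $\dot a^\circ$ is bounded and piecewise Lipschitz, so a Riemann sum estimate gives
$$\Big\|r_t-\gamma\sum_{s<t}S[(F-c_s)\zeta_s(r_s)]\Big\|_\infty=O(\gamma).\tag{13}$$

**Step 4: Every control sequence is followed by many units.** Say that unit $p$ *follows* $(\zeta_t)_{t\le L}$ if $|\chi_{p,t}'-\zeta_t|\le\gamma$ on $[-1,1]$ for all $t\le L$.

First fix a deterministic sequence in $\mathcal Z^{L+1}$. For each $(p,t)$, use (7) with $\theta=\theta_{p,t}$ to choose an $\mathcal F_t$-measurable cube of side $\gamma/4$ in $[-1,1]^{2q+3}$ that contains $(\omega_l)$. If $(\xi_{ptl})_{|l|\le q+1}$ falls in this cube, then (6) gives $|\chi_{p,t}'-\zeta_t|\le\gamma/2$ on $[-1,1]$.

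Given $\mathcal F_t$, these events are independent over $p$, and each has probability exactly $\pi_1=(\gamma/8)^{2q+3}$. They are therefore independent over all $(p,t)$. Put $\pi=\pi_1^{L+1}/2$. With probability tending to one as $m\to\infty$, at least $\pi m$ units succeed at every time.

Now take a union bound over a finite $\gamma/2$-net of $\mathcal Z^{L+1}$, in the uniform norm on $[-1,1]$. With probability tending to one, *every* sequence in $\mathcal Z^{L+1}$ is followed by at least $\pi m$ units. This includes the random sequences of Step 3.

**Step 5: Tracking.** Let $p$ follow the sequence of Step 3, and put $\Delta_t=\|\bar a_p(t)-r_t\|$. Pointwise,
$$|\chi_{p,t}'(\bar a_p(t))-\zeta_t(r_t)|\le4|\bar a_p(t)-r_t|+\gamma .$$
With (4) and (13), this gives
$$\Delta_t\le O(\gamma)+d\gamma\sum_{s<t}\big[(1+|c_s|)(4\Delta_s+\gamma)+2\|e_s\|\big].$$
Let $Y=\gamma\sum_{s<L}(1+|c_s|)$ and $Z=\gamma\sum_{s<L}\|e_s\|$. The discrete Gronwall inequality yields
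$$\Delta_L\le\big(O(\gamma)+d\gamma Y+2dZ\big)e^{4dY}.$$

We have $\mathbb EY=O(1)$, and (12) gives $\mathbb EZ=O(\sqrt\gamma)$. The bound on $\Delta_L$ is the same for all following units, and it tends to zero in probability as $N\to\infty$, uniformly in large $m$. So does $\|e_L\|$. Moreover,
$$\|\chi_{p,L}'(\bar a_p(L))-\tau w^d\|\le4\Delta_L+\gamma,\qquad\mathbb P(|c_L|>4/\delta)\le\delta/4.$$
Choosing first $N$ and then $m$ large proves the lemma with $c=c_L$. ∎

### B.5 Proof of Theorem 4.1

**Step 1: Choosing the features.** Let $\varepsilon_1=\sqrt\varepsilon/6$. By Lemma 4.4 there are tame endpoints $w_1,\dots,w_I$ and numbers $\lambda_i$ with
$$\Big\|\Pi F-\sum_{i\ge1}\lambda_iw_i^d\Big\|\le\varepsilon_1 .$$
Let $w_0$ be a nonzero constant tame endpoint. Put
$$\Lambda=\sum_{i\ge1}|\lambda_i|+\frac4{\delta|w_0|^d},\qquad\varepsilon'=\frac{\varepsilon_1}{1+\Lambda/\tau}.$$
Lemma 4.5 supplies $\gamma$, $L$ and $\pi$. By Lemma 4.3, its conclusions hold for the true run with probability at least $1-\delta/2-o(1)$. Work on this event. Let $N_i$ be the set of units associated with $w_i$, and put $\lambda_0=-c/w_0^d$.

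**Step 2: A reference point.** Let $\Theta_t$ be the vector of trained parameters. Obtain $\Theta^\circ$ from $\Theta_L$ by adding to the biases the vector
$$v=\sum_{i=0}^I\frac{\sqrt m\,\lambda_i}{\tau|N_i|}\mathbf 1_{N_i},\qquad|v|\le R:=\frac{\Lambda}{\tau\sqrt\pi}.$$
The radius $R$ does not depend on $m$. The corresponding latent network is
$$\bar f^\circ=m^{-1/2}\sum_p\chi_{p,L}(\bar a_p(L)+v_p)\in\mathcal A .$$
A Taylor expansion in $v$ gives, for large $m$,
$$\|\bar f^\circ-\Pi F\|\le\varepsilon_1+\varepsilon'(1+\Lambda/\tau)+2R^2/\sqrt m\le3\varepsilon_1 .$$
Apply Lemma 4.2 with $\chi_{p,L}(\cdot+v_p)$ in place of $\chi_{p,L}$. By Pythagoras' theorem,
$$2\mathcal L(\Theta^\circ)-2\mathcal L(f^*)\le\mathcal E(F)+\varepsilon/4+o_P(1).\tag{14}$$
Since $\|\bar f_L-F\|\le4/\delta+2$, the same lemma gives $\mathcal L(\Theta_L)\le C_\delta$ outside an event of probability $o(1)$. The constant $C_\delta$ depends only on $\delta$.

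**Step 3: The small steps.** We use a standard reference-point argument, as in Wang et al. (2026). For all parameter values,
$$|\nabla_\Theta f|^2\le4(d+1),\qquad\|\nabla_\Theta^2f\|_{\rm op}\le4(d+1)/\sqrt m,\qquad|f-y|\le2\sqrt m .$$
So $\nabla\mathcal L$ is $12(d+1)$-Lipschitz. Each step of size $\eta=1/(12(d+1))$ then lowers the loss by at least $\frac\eta2|\nabla\mathcal L|^2$. With $T'=T-L$, Cauchy–Schwarz gives
$$|\Theta_t-\Theta^\circ|\le R':=R+\sqrt{2\eta T'C_\delta}\qquad(L\le t\le T).$$

Convexity of the square and the bound on $\nabla^2_\Theta f$ imply
$$\mathcal L(\Theta^\circ)\ge\mathcal L(\Theta_t)+\langle\nabla\mathcal L(\Theta_t),\Theta^\circ-\Theta_t\rangle-E,\qquad E=\frac{2(d+1)\sqrt{2C_\delta}\,R'^2}{\sqrt m}.$$
Expanding the update and using the descent bound, we get
$$|\Theta_{t+1}-\Theta^\circ|^2\le|\Theta_t-\Theta^\circ|^2-2\eta\big(\mathcal L(\Theta_{t+1})-\mathcal L(\Theta^\circ)-E\big).$$
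Summing over $t$, and using that the loss decreases, gives
$$\mathcal L(\Theta_T)\le\mathcal L(\Theta^\circ)+\frac{R^2}{2\eta T'}+E.\tag{15}$$

**Step 4: Conclusion.** Choose $T'$ so that $R^2/(\eta T')\le\varepsilon/4$. Then choose $m_0$ so that $2E\le\varepsilon/4$ and all earlier requirements hold for $m\ge m_0$. By (14) and (15),
$$2\mathcal L(f_T)-2\mathcal L(f^*)\le\mathcal E(F)+3\varepsilon/4+o_P(1).$$
By Lemma 4.2, both the left side and $\mathcal R(f_T)$ equal $\|\bar f_T-F\|^2+o_P(1)$. Since $\bar f_T\in\mathcal A$, we also have $\|\bar f_T-F\|^2\ge\mathcal E(F)$. For each fixed $m\ge m_0$, a sufficiently small $\rho$ now gives both claims with probability at least $1-\delta$. ∎

## C Proof of Theorem 4.6

Condition on the outer functions and the initialization. Let $\tilde f$ be $f_T$ clipped to $[-1,1]$, so that $\mathcal R(\tilde f)\le\mathcal R(f_T)$. Since $dn/g\ge2$, we have $T=O(\log g)$. Draw $N=\lceil g^{1/3}\rceil$ independent uniform test points $x^{(1)},\dots,x^{(N)}$.

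**Step 1: The neighborhoods form a forest.** Form a hypergraph whose vertices are the $dg$ cells and whose hyperedges are the training inputs. Call the $dN$ cells of the test points *roots*. Counting paths, the expected number of cells within distance $T$ of the roots is at most
$$dN\sum_{t\le T}(dn/g)^t\le2dNg^{1/10}.$$
With probability $1-o(1)$, there are therefore fewer than $V=\lfloor g^{0.45}\rfloor$ such cells.

Explore breadth first. For each cell at distance less than $T$, reveal the new samples that contain it, and then reveal their other cells. Each cell drawn in this way is uniform among the unprocessed cells of its input coordinate. Counting the roots as draws, a repetition among the first $V$ draws has probability at most $V^2/(g-V)=o(1)$.

So with probability $1-o(1)$, the explored samples form disjoint trees, one for each root. Condition on training inputs and test points with this property. Let $\mathcal Y$ be the labels in the forest.

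**Step 2: The labels reveal only colors.** For a cell $v$ of coordinate $k$, let $\Lambda_v(u)$ be the likelihood of the labels below $v$, given that $h_k=u$ on $v$. Leaves have $\Lambda_v=1$. Otherwise,
$$\Lambda_v=\prod_{e}P_k\Big[\frac{1+y_eF}2\prod_{v'\in e\setminus\{v\}}\Lambda_{v'}\Big],$$
where $e$ ranges over the hyperedges directly below $v$. By (2) and induction, $\Lambda_v\in\mathcal A_k$.

Given $\mathcal Y$, the values at the roots are independent, with densities proportional to the $\Lambda_v$. Each $h(x^{(i)})$ thus has a conditional density in $\mathcal A$, which is orthogonal to $F-\Pi F$. It follows that the variables
$$X_i=(F-\Pi F)(h(x^{(i)}))$$
are conditionally independent and centered. They satisfy $|X_i|\le2$.

**Step 3: Accounting for the biases.** For a deterministic array $\mathbf b=(b_p(t))_{p\le m,\,1\le t\le T}$, let $\tilde f^{\mathbf b}$ be the clipped output obtained by updating $\alpha$ with these prescribed biases.

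By induction, the coefficients of a cell at time $t$ depend only on the samples that contain a cell within distance $t-1$ of it. Hence every $\tilde f^{\mathbf b}(x^{(i)})$ is a function of $\mathcal Y$.

The true biases satisfy $|b_p(t)-b_p(0)|\le4Tg^A$. Suppose that two arrays differ entrywise by at most $\epsilon$, and let $\Delta_t$ be the largest difference between the resulting coefficients. The bounds defining $\mathcal X$ give
$$\Delta_{t+1}\le\Delta_t+12g^A(\epsilon+d\Delta_t).$$
So $\mathbf b\mapsto\tilde f^{\mathbf b}$ is $g^{O(T)}$-Lipschitz in the uniform norms. There is therefore a set $\mathcal B$ of arrays, independent of $h$ and the data, such that $\tilde f$ is always uniformly within $1/g$ of some $\tilde f^{\mathbf b}$ with $\mathbf b\in\mathcal B$, and
$$\log|\mathcal B|=O(mT^2\log g)=o(N).$$
Hoeffding's maximal inequality, applied conditionally on $\mathcal Y$, gives
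$$\mathbb E\,\frac1N\sum_iX_i\tilde f(x^{(i)})\le2\sqrt{\frac{2\log|\mathcal B|}N}+\frac2g=o(1).$$
All terms are bounded, so the exceptional event of Step 1 adds only $o(1)$.

**Step 4: Conclusion.** At each test point,
$$(f^*-\tilde f)^2\ge X_i^2+2X_i\big((\Pi F)\circ h-\tilde f\big).$$
Unconditionally, $h(x^{(i)})$ has law $\nu$. Hence $\mathbb EX_i^2=\mathcal E(F)$ and $\mathbb E[X_i\,\Pi F(h(x^{(i)}))]=0$. Averaging over $i$ and using Step 3 proves the theorem. ∎

## D Proof of Proposition 6.1

Let $\varphi=F^{\rm top}\circ h$. It is constant on each of the $g^d$ boxes of the grid. The difference $f^*-\varphi$ is a sum of fewer than $2^d$ bounded functions, each of which omits a variable.

Since $E_kF^{\rm top}=0$, a product of box values of $\varphi$ has mean zero whenever some cell occurs in exactly one factor. In particular, distinct box values are uncorrelated, and each has variance $\mathcal I=\mathcal I(F)$.

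**Part 1.** This is a dimension argument, as in Kamath et al. (2020). Every unit vector $e\in L^2$ satisfies $\mathbb E\langle\varphi,e\rangle^2\le\mathcal Ig^{-d}$, with equality if $e$ is constant on boxes.

Let $Q$ be the orthogonal projection onto functions with mean zero in each variable. Then $Qf^*=Q\varphi$ and $\mathbb E\|Q\varphi\|_2^2=\mathcal I(g-1)^d/g^d$. If $f$ lies in the subspace $V$, then
$$\mathcal R(f)\ge\|Q\varphi-Qf\|_2^2\ge\|Q\varphi\|_2^2-\|\mathrm{Proj}_{QV}\,\varphi\|_2^2 .$$
The last term has expectation at most $\mathcal IMg^{-d}$.

**Part 2.** We adapt the Fourier method of Eldan & Shamir (2016). Fix a smooth function $\omega$ with values in $[0,1]$ and compact support in $(0,1)^d$. Fix $C_0\ge1$, let $\Omega$ be the ball of radius $C_0g$ in frequency space, and put $r=g^{c/d}$. We use the unitary Fourier transform.

For $f\in\mathcal N$, write $f-f^*=G-\varphi$. Each term of $G$ is constant along a subspace $E$, which is a hyperplane or a coordinate axis. After multiplication by $\omega$, its derivatives of any order $j$ along $E$ are $O_j(g^A)$. By Plancherel's theorem, its transform has $L^2$ norm $O_j(g^Ar^{-j})$ outside the $r$-neighborhood of $E^\perp$.

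Let $\Gamma$ be the union of these neighborhoods, and take $j$ large. Uniformly over $f\in\mathcal N$,
$$\mathcal R(f)\ge\int_{\Omega\setminus\Gamma}|\widehat{\omega\varphi}|^2-o(1),\qquad|\Gamma\cap\Omega|=O\big(g^{d-c}r^{d-1}+g^{d-1}r\big)=o(g^d).$$

In the fourth moment of $\widehat{\omega\varphi}(\xi)$, at most $(3g^2)^d$ quadruples of boxes contribute, each by $O(g^{-4d})$. So $\mathbb E\int_\Omega|\widehat{\omega\varphi}|^4=O(g^{-d})$. By Cauchy–Schwarz,
$$\mathbb E\sup_\Gamma\int_{\Gamma\cap\Omega}|\widehat{\omega\varphi}|^2=o(1).$$

Since $\varphi$ is bounded and constant on boxes, $\|(\omega\varphi)(\cdot+s)-\omega\varphi\|_2^2=O(g|s|)$ for $|s|\le1/g$. Averaging over $|s|\le1/(C_0g)$ and using Plancherel's theorem gives $\int_{\Omega^c}|\widehat{\omega\varphi}|^2=O(1/C_0)$.

Finally, $\mathbb E\|\omega\varphi\|_2^2=\mathcal I\int\omega^2$. Combining these estimates,
$$\mathbb E\inf_{f\in\mathcal N}\mathcal R(f)\ge\mathcal I\int\omega^2-O(1/C_0)-o(1).$$
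Let $g\to\infty$, then $C_0\to\infty$, and then $\int\omega^2\to1$.

**Part 3.** With probability $(1-1/g)^n$, no training input shares the first-coordinate cell of the test point. The value of $h_1$ on that cell is then independent of the data and of all other cell values. On this event the expected squared error is at least $\|F-E_1F\|^2\ge\mathcal I$. ∎
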